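\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Analysis of Off-Policy $n$-Step TD-Learning\\ with a Logarithmic Mean Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far off-policy temporal difference (TD)-learning with linear function approximation must look ahead in order to converge. Existing guarantees use a fixed horizon of order $\ln(1/d_{\min})/(1-\gamma)$, where $\gamma$ is the discount factor and $d_{\min}$ is the smallest stationary probability of a state. We prove that $n$-step TD-learning converges for \emph{every} $n\ge1$ and every full-rank feature matrix if a transition counts toward $n$ only when the discounted importance weight is below a random threshold. For $n=1$, an update reads at most $1+\ln\frac1{1-\gamma}$ transitions on average, regardless of the state space, the features and the policies. Two further results show how sharp this is. First, we find the exact worst-case threshold for fixed horizons, which improves the known ones but remains of order $\ln(1/d_{\min})/(1-\gamma)$. Second, we give problems on which every stable stopping rule, even one that knows the model, has mean horizon at least $(\frac12-o(1))\ln\frac1{1-\gamma}$.
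\end{abstract}

\section{Introduction}

A basic task in reinforcement learning (RL)~\cite{SB} is to predict the return of a policy from experience. The standard method is temporal-difference (TD) learning~\cite{Sutton88}, which converges with linear function approximation when the data come from the policy being evaluated~\cite{TVR97}. When the data come from another policy it can diverge~\cite{Baird,TVR96}. This is the ``deadly triad'' of function approximation, off-policy sampling and bootstrapping.

Several remedies change the form of the update. Gradient TD methods~\cite{GTD} introduce a second parameter vector. Emphatic methods~\cite{ETD,Hallak} multiply each update by a possibly unbounded trace, and so change the distribution under which the value function is fitted. For the plain one-step update, convergence is known under additional structure, such as reversibility together with a restriction on the discount factor~\cite{OGB}.

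Multi-step methods keep the plain update and bootstrap later, an idea used for off-policy TD($\lambda$) in~\cite{BY}. Lim and Lee~\cite{LL} proved that off-policy $n$-step TD-learning converges, under both i.i.d.\ and Markov observations, once $n$ exceeds an explicit threshold. Their threshold refines one of Carvalho, Santos and Melo~\cite{CSM}, and they remark that sharpening it may be difficult. Chen, Khodadadian and Maguluri~\cite{CKM} gave the feature-independent condition $\gamma^n<\sqrt{d_{\min}}$; see also~\cite{CMZ}. Recent almost sure rates~\cite{LXZ} take stability of the mean dynamics as a hypothesis. Each of these thresholds is about $1/(1-\gamma)$ times the logarithm of a coverage or conditioning parameter that the learner does not know.

This paper shows that an exponentially shorter horizon suffices on average, with no such parameter. For each update we draw one uniform random number $U$. We accept a transition when $U$ times the current discounted importance weight is at most one, and we bootstrap at the $n$-th accepted transition. The resulting Bellman operator is a $\gamma^{n/2}$-contraction in the norm of the \emph{behavior} distribution (Theorem~\ref{thm:contraction}), and its mean horizon is at most $n(1+\ln\frac1{1-\gamma})$ (Theorem~\ref{thm:horizon}). Next, we study the deterministic iteration. We find the exact worst-case threshold for the unmodified algorithm of~\cite{LL} (Theorem~\ref{thm:fixed}), and show that our rule with $n=1$ has the optimal worst-case mean horizon among all stopping rules, up to a factor $2+o(1)$ (Theorem~\ref{thm:lower}). Finally, we prove almost sure convergence for every $n\ge1$ under both observation models (Theorem~\ref{thm:main}).

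Some ingredients are borrowed. Bellman operators of randomized stopping times were developed for off-policy learning by Yu, Mahmood and Sutton~\cite{YMS}, who use them to keep eligibility traces bounded. Han et al.~\cite{MINT} truncate backups with independent coin flips based on single-step ratios, and give conditions for contraction in the maximum norm. Comparing successive ratios with one shared uniform variable is a device from Markov chain Monte Carlo~\cite{SMD,CSS,PA}, where the ratios are those of a known target density. What is new here is that action probability ratios alone suffice to control the unknown behavior distribution, at a logarithmic cost that cannot be avoided.

\section{Preliminaries}

\subsection{Notation}
We write $u^+=\max\{u,0\}$, and $\one\{\cdot\}$ for an indicator. For a positive diagonal matrix $D$, let $\langle x,y\rangle_D=x^\top Dy$ and $\|x\|_D^2=\langle x,x\rangle_D$. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$. A square matrix $B$, not necessarily symmetric, is negative definite if $e^\top Be<0$ for all $e\ne0$. Such a matrix is Hurwitz. Inequalities between vectors are entrywise, and $\gamma^\infty=0$.

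\subsection{Markov decision process}
Consider a Markov decision process (MDP) with finite state space $\mathcal S$, $|\mathcal S|\ge2$, finite action space, rewards $r_{k+1}=r(s_k,a_k,s_{k+1})$ and discount factor $\gamma\in(0,1)$. The target policy $\pi$ has transition matrix $P^\pi$, expected reward vector $R^\pi$ and value function $V^\pi=\sum_{k\ge0}(\gamma P^\pi)^kR^\pi$. The data are generated by a behavior policy $\beta$. The following standard conditions hold throughout.

\begin{assumption}\label{as:main}
We have $\beta(a|s)>0$ whenever $\pi(a|s)>0$. The state chain under $\beta$ is irreducible, with transition matrix $P^\beta$ and stationary distribution $d$. The feature matrix $\Phi\in\R^{|\mathcal S|\times m}$, with rows $\phi(s)^\top$, has full column rank.
\end{assumption}

Let $D=\operatorname{diag}(d)$, $\Sigma=\Phi^\top D\Phi$ and $\Pi=\Phi\Sigma^{-1}\Phi^\top D$. Thus $\Pi$ is the $D$-orthogonal projection onto the range $\mathcal R(\Phi)$. Let $d_{\min}$ and $d_{\max}$ be the extreme entries of $d$, and put
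\[
\phi_{\max}=\max_s\|\phi(s)\|_2,\qquad C=\max_s\phi(s)^\top\Sigma^{-1}\phi(s).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:leverage}
\|x\|_\infty^2\le C\|x\|_D^2,\qquad x\in\mathcal R(\Phi).
\end{equation}

\begin{definition}[Policy evaluation problem]
The goal is to approximate $V^\pi$ by $\Phi\theta$ in the norm $\|\cdot\|_D$. The best parameter $\theta_*^\infty$ is given by $\Phi\theta_*^\infty=\Pi V^\pi$.
\end{definition}

The importance ratios and the discounted importance weights are
\[
\rho_k=\frac{\pi(a_k|s_k)}{\beta(a_k|s_k)},\qquad
W_{i,t}=\prod_{k=i}^{t-1}\gamma\rho_k,\qquad W_t=W_{0,t},
\]
with $W_{t,t}=1$. Let $\rho_{\max}\ge1$ be the largest possible ratio. Expectations are taken under $\beta$. We write $\E$ when $s_0\sim d$ and $\E_s$ when $s_0=s$. The conditional mean of $\rho_k$ given the trajectory up to $s_k$ is one, so $\E_sW_k=\gamma^k$.

\subsection{Review of $n$-step TD-learning}
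The update analyzed in~\cite{LL} is
\begin{equation}\label{eq:LL}
\theta_{i+1}=\theta_i+\alpha_i\Big(\prod_{k=0}^{n-1}\rho_k\Big)
\Big(\sum_{k=0}^{n-1}\gamma^kr_{k+1}+\gamma^n\phi(s_n)^\top\theta_i-\phi(s_0)^\top\theta_i\Big)\phi(s_0).
\end{equation}
In the \emph{i.i.d.\ model}, each update uses a fresh trajectory with $s_0\sim d$. In the \emph{Markov model}, there is a single trajectory with an arbitrary initial state, and update $i$ reads it from time $i$ onward. The sufficient horizon in~\cite[Theorem~4]{LL} is $n_{\rm th}=\lceil\ln\min\{\kappa_1,\kappa_2\}/\ln(1/\gamma)\rceil$, where
\begin{equation}\label{eq:old}
\kappa_1=\frac{\phi_{\max}^2}{d_{\min}\lambda_{\min}(\Phi^\top\Phi)},\qquad
\kappa_2=\frac{\sqrt{|\mathcal S|}\,d_{\max}\lambda_{\max}(\Phi^\top\Phi)}{d_{\min}\lambda_{\min}(\Phi^\top\Phi)},
\end{equation}
and $\phi_{\max}$ has the meaning used in the proof given there. The condition of~\cite[Theorem~2.1]{CKM} is stated for action values. Its state-value form is $\gamma^nd_{\min}^{-1/2}<1$.

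\section{Multi-step projected Bellman operator}

Let $U$ be uniform on $(0,1)$ and independent of the trajectory. A \emph{horizon rule} is an almost surely finite stopping time $\sigma\ge1$ for the filtration generated by $(U,s_0,a_0,\dots,a_{k-1},s_k)$, $k\ge0$. Using per-decision importance sampling~\cite{PSS}, define $T_\sigma x=R_\sigma+K_\sigma x$ by
\[
R_\sigma(s)=\E_s\Big[\sum_{k=1}^{\sigma}\gamma^{-1}W_kr_k\Big],\qquad
(K_\sigma x)(s)=\E_s[W_\sigma x(s_\sigma)].
\]
The constant rule $\sigma=n$ gives the usual $n$-step Bellman operator, with $K_n=(\gamma P^\pi)^n$. The next lemma is standard; compare~\cite{YMS}.

\begin{lemma}\label{lem:basic}
Every horizon rule satisfies $\E_s[\gamma^{-\sigma}W_\sigma]\le1$ and $T_\sigma V^\pi=V^\pi$.
\end{lemma}
\begin{proof}
The process $\gamma^{-k}W_k$ is a nonnegative martingale with mean one, which gives the first claim. By the Bellman equation, $\sum_{j=1}^k\gamma^{-1}W_jr_j+W_kV^\pi(s_k)$ is a martingale. It is dominated by a constant multiple of the integrable variable $\sum_{j\ge0}W_j$. Optional stopping gives the second claim.
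\end{proof}

We now introduce the rule studied in this paper.

\begin{definition}[Stopped horizon]\label{def:rule}
Step $k\ge1$ is \emph{accepted} if $UW_k\le1$ and \emph{rejected} otherwise. The stopped horizon $\tau_n$ is the $n$-th accepted step.
\end{definition}

The same $U$ is used at all steps. Since $W_k\to0$ almost surely, $\tau_n$ is finite. If $\gamma\rho_{\max}\le1$, and in particular if $\beta=\pi$, then $\tau_n=n$.

To analyze the rule, we start a copy of it at every time of one trajectory. Let $U_0,U_1,\dots$ be independent uniform variables, and let $\tau_n^i$ be the $n$-th integer $k\ge1$ with $U_iW_{i,i+k}\le1$. The next lemma bounds the total weight of the copies that stop at a given time, and the number of copies that are delayed at that time.

\begin{lemma}\label{lem:path}
Fix a trajectory and a time $t\ge1$. Let $\Prob_U$ denote probability over the $U_i$ only, and let $X_t=\max_{0\le i\le t}W_{i,t}$. Then
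\begin{align}
\sum_{i=0}^{t-1}W_{i,t}\,\Prob_U(\tau_n^i=t-i)&\le1,\label{eq:path1}\\
\sum_{i=0}^{t-1}\Prob_U(U_iW_{i,t}>1,\ \tau_n^i>t-i)&\le n\ln X_t.\label{eq:path2}
\end{align}
\end{lemma}
\begin{proof}
Write $w_j=W_{j,t}$ for $0\le j\le t$, so that $w_t=1$. For $v>0$ put
\[
J(v)=\{j\in\{0,\dots,t\}:w_j\ge v\},\qquad \ell_i(v)=|\{j\in J(v):j>i\}|.
\]
The counts $\ell_i(v)$, $i\in J(v)$, are distinct nonnegative integers.

An index with $w_i=0$ contributes nothing to either sum. Suppose $w_i>0$. Then $W_{i,j}=w_i/w_j$ for $i<j\le t$, and $v=U_iw_i$ is uniform on $(0,w_i)$. Copy $i$ therefore accepts at time $j$ exactly when $j\in J(v)$. In particular, it accepts at time $t$ exactly when $v\le1$. Hence
\[
w_i\,\Prob_U(\tau_n^i=t-i)=\int_0^1\one\{i\in J(v),\ \ell_i(v)=n\}\,dv .
\]
For each $v$, at most one $i$ satisfies the condition in the integrand. Summing over $i$ proves~\eqref{eq:path1}. In the same way,
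\begin{align*}
\Prob_U(U_iW_{i,t}>1,\ \tau_n^i>t-i)
&=\int_1^{X_t}\one\{i\in J(v),\ \ell_i(v)<n\}\,\frac{dv}{w_i}\\
&\le\int_1^{X_t}\one\{i\in J(v),\ \ell_i(v)<n\}\,\frac{dv}{v},
\end{align*}
because $w_i\ge v$ for $i\in J(v)$. For each $v$, at most $n$ indices satisfy this condition. Summing over $i$ proves~\eqref{eq:path2}.
\end{proof}

We also allow an optional hard limit $M\in\{n,n+1,\dots,\infty\}$ on the horizon. Call the pair $(n,M)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
c:=\big(\gamma^n+C\gamma^{2M}\big)^{1/2}<1 .
\end{equation}
The pair $(n,\infty)$ is admissible for every $n\ge1$, with $c=\gamma^{n/2}$.

\begin{theorem}\label{thm:contraction}
For every $n\ge1$,
\begin{equation}\label{eq:subinv}
d^\top K_{\tau_n}\le d^\top .
\end{equation}
Moreover, $\sigma=\min\{\tau_n,M\}$ satisfies
\begin{equation}\label{eq:contr}
\|K_\sigma x\|_D^2\le\gamma^n\|x\|_D^2+\gamma^{2M}\|x\|_\infty^2,\qquad x\in\R^{|\mathcal S|}.
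\end{equation}
In particular, $T_{\tau_n}$ is a $\gamma^{n/2}$-contraction in $\|\cdot\|_D$. For every admissible pair, $\Pi T_\sigma$ is a $c$-contraction on $\mathcal R(\Phi)$ and has a unique fixed point $\Phi\theta_*^\sigma$.
\end{theorem}
\begin{proof}
We shift time as in the proof of Kac's recurrence formula~\cite{Kac}. Let $g\ge0$. When $s_0\sim d$, the sequence $(U_i,s_i,a_i,s_{i+1},\dots)$ has the same law for every $i$. Taking $i=t-k$ in the $k$-th term below and using~\eqref{eq:path1},
\[
\sum_{k=1}^t\E\big[W_k\one\{\tau_n=k\}g(s_k)\big]
=\E\Big[g(s_t)\sum_{i=0}^{t-1}W_{i,t}\one\{\tau_n^i=t-i\}\Big]\le\E g(s_t)=d^\top g .
\]
Letting $t\to\infty$ gives $\E[W_{\tau_n}g(s_{\tau_n})]\le d^\top g$, which is~\eqref{eq:subinv}.

By the Cauchy--Schwarz inequality and Lemma~\ref{lem:basic},
\[
(K_\sigma x)(s)^2\le\E_s[\gamma^{-\sigma}W_\sigma]\;\E_s[\gamma^\sigma W_\sigma x(s_\sigma)^2]\le\E_s[\gamma^\sigma W_\sigma x(s_\sigma)^2].
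\]
Average over $s\sim d$. Since $\tau_n\ge n$, the event $\{\tau_n\le M\}$ contributes at most $\gamma^n\E[W_{\tau_n}x(s_{\tau_n})^2]\le\gamma^n\|x\|_D^2$. For finite $M$, its complement contributes at most $\gamma^M\E[W_M]\|x\|_\infty^2=\gamma^{2M}\|x\|_\infty^2$. This proves~\eqref{eq:contr}. The last claim follows from~\eqref{eq:leverage}, the nonexpansiveness of $\Pi$ and the Banach fixed point theorem.
\end{proof}

Next, we bound the number of transitions that the rule reads, and the weight with which it bootstraps.

\begin{theorem}\label{thm:horizon}
Let $\Delta=\sum_sd(s)\sum_a(\gamma\pi(a|s)-\beta(a|s))^+$. For every $n\ge1$,
\begin{equation}\label{eq:horizon}
\E\tau_n\le n\Big(1+\ln\Big(1+\frac{\Delta}{1-\gamma}\Big)\Big)\le n\Big(1+\ln\frac1{1-\gamma}\Big).
\end{equation}
Furthermore, $W_{\tau_n}\le(\gamma\rho_{\max})^n$ almost surely.
\end{theorem}
\begin{proof}
We have $X_0=1$ and $X_{t+1}=\max\{1,\gamma\rho_tX_t\}$. Therefore
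\[
X_{t+1}-1\le\gamma\rho_t(X_t-1)+(\gamma\rho_t-1)^+ .
\]
The last term has mean $\Delta$, so $\E X_{t+1}-1\le\gamma(\E X_t-1)+\Delta$. It follows that $\E X_t\le1+\Delta/(1-\gamma)$ for all $t$. By stationarity, \eqref{eq:path2} and Jensen's inequality,
\[
\sum_{k=1}^t\Prob(UW_k>1,\ \tau_n>k)\le n\,\E\ln X_t\le n\ln\Big(1+\frac\Delta{1-\gamma}\Big).
\]
As $t\to\infty$, the left side tends to the mean number of rejected steps before $\tau_n$, which is $\E\tau_n-n$. Together with $\Delta\le\gamma$, this proves~\eqref{eq:horizon}.

For the last claim, put $\tau_0=0$. Either $\tau_j=\tau_{j-1}+1$, or step $\tau_{j-1}+1$ is rejected and $W_{\tau_j}\le1/U<W_{\tau_{j-1}+1}$. In both cases $W_{\tau_j}\le W_{\tau_{j-1}+1}\le\gamma\rho_{\max}W_{\tau_{j-1}}$. Induction on $j$ finishes the proof.
\end{proof}

\begin{remark}
For $n=1$ and $\gamma=0.99$, the mean horizon is below $5.61$ on every problem. However long a particular backup is, its bootstrapping weight is at most $\gamma\rho_{\max}$, the same bound as for one-step TD-learning.
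\end{remark}

The fixed point depends on the horizon rule. The next theorem shows that it is a useful solution already at $n=1$.

\begin{theorem}\label{thm:error}
For $\sigma=\tau_n$ and every $n\ge1$,
\[
\|\Phi\theta_*^\sigma-V^\pi\|_D\le\frac{\|\Pi V^\pi-V^\pi\|_D}{\sqrt{1-\gamma^n}},\qquad
\|\Phi\theta_*^\sigma-\Phi\theta_*^\infty\|_D\le\sqrt{\frac{\gamma^n}{1-\gamma^n}}\,\|\Pi V^\pi-V^\pi\|_D .
\]
For $\sigma=\min\{\tau_n,M\}$ with $(n,M)$ admissible, $\|\Phi\theta_*^\sigma-\Phi\theta_*^\infty\|_D\le\frac{\gamma^n}{1-c}\|\Pi V^\pi-V^\pi\|_\infty$.
\end{theorem}
\begin{proof}
Let $y=\Phi\theta_*^\sigma-\Pi V^\pi$ and $z=\Pi V^\pi-V^\pi$. These vectors are $D$-orthogonal, and $y=\Pi K_\sigma(y+z)$ by Lemma~\ref{lem:basic}. For $M=\infty$, \eqref{eq:contr} gives $\|y\|_D^2\le\gamma^n(\|y\|_D^2+\|z\|_D^2)$, and both displayed bounds follow. In general, $\sigma\ge n$ and Lemma~\ref{lem:basic} show that the nonnegative matrix $K_\sigma$ has row sums at most $\gamma^n$. Hence $\|y\|_D\le c\|y\|_D+\gamma^n\|z\|_\infty$.
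\end{proof}

\section{Deterministic algorithm}

For a horizon rule $\sigma$, put $N_\sigma=\Phi^\top D(I-K_\sigma)\Phi$ and $b_\sigma=\Phi^\top DR_\sigma$. The model-based counterpart of TD-learning is
\begin{equation}\label{eq:det}
\theta_{i+1}=\theta_i+\alpha\,\Phi^\top D\big(T_\sigma(\Phi\theta_i)-\Phi\theta_i\big)=\theta_i+\alpha(b_\sigma-N_\sigma\theta_i).
\end{equation}
It has a globally attracting equilibrium for small $\alpha>0$ exactly when $-N_\sigma$ is Hurwitz. We first settle the case of a fixed horizon. For $C_0\ge1$ and $0<\delta\le1/2$, define
\[
\bar C=\min\Big\{C_0,\frac{1+\sqrt\delta}{2\delta}\Big\},\qquad
\kappa(C_0,\delta)=\delta\bar C+\sqrt{(1-\delta)\,\bar C\,(1-\delta\bar C)} .
\]

\begin{theorem}\label{thm:fixed}
If $\gamma^n\kappa(C_0,\delta)<1$, then $-N_n=\Phi^\top D(\gamma^n(P^\pi)^n-I)\Phi$ is negative definite for every problem with $C\le C_0$ and $d_{\min}\ge\delta$. Conversely, there is a two-state problem in this class for which $-N_n$ is not Hurwitz at any $n$ with $\gamma^n\kappa(C_0,\delta)\ge1$. Moreover,
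\begin{equation}\label{eq:kappa}
\kappa(C_0,\delta)\le\min\Big\{\sqrt{C_0},\ \frac{1+\delta^{-1/2}}2\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
Let $x\in\mathcal R(\Phi)$ satisfy $\|x\|_D=1$, and let $z=\|x\|_\infty$. Then $1\le z\le\sqrt{C_0}$ and $\delta z^2\le1$. Separate a mass $\delta$ from a state where $|x|=z$, and apply the Cauchy--Schwarz inequality to the remaining mass. This gives
\[
\langle x,(P^\pi)^nx\rangle_D\le z\sum_sd(s)|x(s)|\le z\Big(\delta z+\sqrt{(1-\delta)(1-\delta z^2)}\Big)=:\psi(z).
\]
Write $\sqrt\delta=\sin u$ and $\sqrt\delta\,z=\sin v$ with $0<u\le v\le\pi/2$. Then
\[
\psi(z)=z\cos(v-u)=\frac{\sin u+\sin(2v-u)}{2\sin u}.
\]
Thus $\psi$ increases until $2v-u=\pi/2$, that is, until $z^2=(1+\sqrt\delta)/(2\delta)$, and decreases afterward. Hence $\psi(z)\le\psi(\sqrt{\bar C})=\kappa(C_0,\delta)$, and the two expressions for $\psi$ give~\eqref{eq:kappa}. By homogeneity, $e^\top N_ne\ge(1-\gamma^n\kappa(C_0,\delta))\|\Phi e\|_D^2$ for all $e$, which proves the first claim.

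For the converse we tune the two-state example of~\cite{TVR96}. Let action $a\in\{1,2\}$ lead to state $a$ from either state. Put $\pi(2|s)=1$ and $\beta(2|s)=\delta$, so that $d=(1-\delta,\delta)^\top$. Take the single feature $\phi(1)=\sqrt{(1-\delta\bar C)/(1-\delta)}\le1$ and $\phi(2)=\sqrt{\bar C}\ge1$. Then $\Sigma=1$, $C=\bar C\le C_0$ and $N_n=1-\gamma^n\kappa(C_0,\delta)$.
\end{proof}

\begin{remark}
In~\eqref{eq:old} we have $\kappa_1\ge C$ and $\kappa_2\ge1/(\sqrt{|\mathcal S|}\,d_{\min})\ge d_{\min}^{-1/2}$. Therefore
\[
\kappa(C,d_{\min})\le\sqrt{\kappa_1},\qquad \kappa(C,d_{\min})<d_{\min}^{-1/2}\le\kappa_2 .
\]
Up to rounding, Theorem~\ref{thm:fixed} at least halves the first threshold of~\cite{LL}, and it lowers both their second threshold and that of~\cite{CKM}. No further improvement in terms of $C$ and $d_{\min}$ is possible.
\end{remark}

\begin{example}
Take the two-state problem above with $\gamma=0.99$, $\delta=10^{-4}$ and $C_0=1/\delta$. Then $\kappa=50.5$, so a fixed horizon is stable only for $n\ge391$. The rule $\tau_1$ stops no later than the first use of action~$1$. Thus $\Prob(\tau_1>k)\le\delta^k$ and $\E\tau_1\le1/(1-\delta)<1.001$.
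\end{example}

With the stopped horizon, the threshold on $n$ disappears.

\begin{theorem}[Convergence]\label{thm:det}
Let $(n,M)$ be admissible and $\sigma=\min\{\tau_n,M\}$. Then $e^\top N_\sigma e\ge(1-c)\|\Phi e\|_D^2$ for all $e$, so $-N_\sigma$ is negative definite. The iteration~\eqref{eq:det} converges to $\theta_*^\sigma=N_\sigma^{-1}b_\sigma$ whenever $0<\alpha<1/\lambda_{\max}(\Sigma)$.
\end{theorem}
\begin{proof}
Let $x=\Phi e$. Theorem~\ref{thm:contraction} and~\eqref{eq:leverage} give $\|K_\sigma x\|_D\le c\|x\|_D$, so $e^\top N_\sigma e=\|x\|_D^2-\langle x,K_\sigma x\rangle_D\ge(1-c)\|x\|_D^2$. The same bound gives
\[
\|N_\sigma e\|_2^2\le\lambda_{\max}(\Sigma)\|x-K_\sigma x\|_D^2\le2\lambda_{\max}(\Sigma)\,e^\top N_\sigma e .
\]
Hence $\|(I-\alpha N_\sigma)e\|_2^2\le\|e\|_2^2-2\alpha(1-\alpha\lambda_{\max}(\Sigma))\,e^\top N_\sigma e$, and $\|I-\alpha N_\sigma\|_2<1$. Finally, $N_\sigma\theta=b_\sigma$ is equivalent to $\Phi\theta=\Pi T_\sigma(\Phi\theta)$.
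\end{proof}

One may ask whether a better rule could have a bounded mean horizon. The answer is no, even when the rule is tailored to the problem.

\begin{theorem}\label{thm:lower}
Let $H=1/(1-\gamma)$. There is an absolute constant $c_0$ such that, for all sufficiently large $H$, some problem with two actions and one feature has the following properties.
\begin{enumerate}
\item Every horizon rule with $N_\sigma\ge0$ satisfies $\E\sigma\ge\frac12\ln H-\ln\ln H-c_0$.
\item Every horizon rule with $d^\top K_\sigma\le d^\top$ satisfies $\E\sigma\ge\ln H-2\ln\ln H-c_0$.
\end{enumerate}
\end{theorem}
The problem and the proof are in Appendix~\ref{app:lower}. Here $N_\sigma$ is a scalar, so a rule that violates the first bound makes~\eqref{eq:det} diverge for every $\alpha>0$, unless it starts at the equilibrium.

\begin{remark}
By Theorems~\ref{thm:horizon}, \ref{thm:det} and~\ref{thm:lower}, the smallest stabilizing mean horizon is, in the worst case, between $(\frac12-o(1))\ln H$ and $1+\ln H$. We do not close this factor of two. The second item shows that $\tau_1$ has the optimal leading constant among rules with the property~\eqref{eq:subinv}. The lower bounds concern the choice of horizon in the plain TD update. They do not apply to methods that skip or reweight updates, or that use auxiliary parameters.
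\end{remark}

\section{Off-policy $n$-step TD-learning}

Algorithm~\ref{alg} is the sampled version of~\eqref{eq:det} with $\sigma=\min\{\tau_n,M\}$. With $M=\infty$, it needs no information about the transition probabilities, the stationary distribution or the conditioning of the features.

\begin{algorithm}[h]
\caption{Off-policy $n$-step TD-learning with a stopped horizon}\label{alg}
\begin{algorithmic}[1]
\State Choose $\theta_0\in\R^m$, $n\ge1$ and $M\in\{n,\dots,\infty\}$.
\For{$i=0,1,\dots$}
\State Let $(s_0,a_0,s_1,\dots)$ be a fresh trajectory with $s_0\sim d$ (i.i.d.\ model),
\Statex \hspace{\algorithmicindent}or the observed trajectory from time $i$ onward (Markov model).
\State Draw a fresh $U$ uniformly from $(0,1)$. Set $k\gets0$, $j\gets0$, $W\gets1$, $G\gets0$.
\Repeat
\State $G\gets G+W\rho_kr_{k+1}$;\quad $W\gets\gamma\rho_kW$;\quad $k\gets k+1$;\quad $j\gets j+\one\{UW\le1\}$
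\Until{$j=n$ or $k=M$}
\State $\theta_{i+1}=\theta_i+\alpha_i\big(G+W\phi(s_k)^\top\theta_i-\phi(s_0)^\top\theta_i\big)\phi(s_0)$
\EndFor
\end{algorithmic}
\end{algorithm}

The step-sizes are deterministic and, for an exponent $p\in(1,2]$, satisfy
\begin{equation}\label{eq:steps}
\alpha_i>0,\qquad\sum_i\alpha_i=\infty,\qquad\sum_i\alpha_i^p<\infty .
\end{equation}
In the Markov model we also require $\sum_i|\alpha_{i+1}-\alpha_i|<\infty$. This holds for nonincreasing step-sizes. It also holds under the condition of~\cite{LL} that $1/\alpha_{i+1}-1/\alpha_i$ has a finite limit, since then $|\alpha_{i+1}-\alpha_i|=O(\alpha_i\alpha_{i+1})$.

\begin{theorem}\label{thm:main}
The following statements hold in both observation models.
\begin{enumerate}
\item Let $n\ge1$ be arbitrary, let $M=\infty$, and let~\eqref{eq:steps} hold for some $p\in(1,2]$ with $\gamma^p\rho_{\max}^{p-1}<1$. Then Algorithm~\ref{alg} converges to $\theta_*^{\tau_n}$ with probability one. In particular, the step-sizes $\alpha_i=a/(i+1)$, for any $a>0$, give convergence on every problem satisfying Assumption~\ref{as:main}.
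\item Let $(n,M)$ be admissible with $M<\infty$, and let~\eqref{eq:steps} hold with $p=2$. Then Algorithm~\ref{alg} converges to $\theta_*^\sigma$, $\sigma=\min\{\tau_n,M\}$, with probability one.
\item Let $\gamma^n\kappa(C,d_{\min})<1$, and let~\eqref{eq:steps} hold with $p=2$. Then the fixed-horizon update~\eqref{eq:LL} converges to $N_n^{-1}b_n$ with probability one.
\end{enumerate}
In the first two cases, the mean horizon from a stationary start is at most $n(1+\ln\frac1{1-\gamma})$.
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\begin{remark}
The bounded bootstrapping weight also permits large step-sizes. Consider the i.i.d.\ model with $M=\infty$, and let $\hat N=\phi(s_0)(\phi(s_0)-W_{\tau_n}\phi(s_{\tau_n}))^\top$. By~\eqref{eq:subinv} and Theorem~\ref{thm:horizon}, $\E\|\hat Ne\|_2^2\le4\rho_{\max}^n\phi_{\max}^2\|\Phi e\|_D^2$. Together with Theorem~\ref{thm:det}, this gives
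\[
\E\|(I-\alpha\hat N)e\|_2^2\le\big(1-\alpha(1-\gamma^{n/2})\lambda_{\min}(\Sigma)\big)\|e\|_2^2
\quad\text{for }0<\alpha\le\frac{1-\gamma^{n/2}}{4\rho_{\max}^n\phi_{\max}^2}.
\]
With $n=1$, the initial condition is therefore forgotten geometrically at a step-size involving only one power of $\rho_{\max}$. The step-size condition of~\cite{CKM}, which is for Markov data, involves $(\gamma\rho_{\max})^{2n}$ with $n$ above their threshold. On the other hand, the reward sum $G$ may have infinite variance when $M=\infty$. This is the reason for the exponent $p$, and we make no claim about sample complexity.
\end{remark}

\section{Conclusion}

We have shown that off-policy $n$-step TD-learning converges for every $n\ge1$ when its steps are counted by a simple acceptance test on the importance weights. A fixed horizon is stable in the worst case exactly when $n>\ln\kappa/\ln(1/\gamma)$. A stopped horizon needs only $\Theta(\ln\frac1{1-\gamma})$ transitions on average, with no dependence on coverage or features. The optimal leading constant lies between $1/2$ and $1$, and its value remains open.

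\appendix

\section{Lemmas for stochastic approximation}

The updates of Algorithm~\ref{alg} use overlapping windows of unbounded length and may lack second moments, so we prove convergence directly. The first lemma is a deterministic result of a classical type; see, for example,~\cite{Kou}.

\begin{lemma}\label{lem:sa}
Let $\theta_{i+1}=\theta_i+\alpha_i(\hat b_i-\hat N_i\theta_i)$, where $\alpha_i>0$, $\alpha_i\to0$, $\sum_i\alpha_i=\infty$ and the matrices $\hat N_i$ are bounded. Suppose that $-N$ is negative definite and that the series $\sum_i\alpha_i(\hat N_i-N)$ and $\sum_i\alpha_i(\hat b_i-b)$ converge. Then $\theta_i\to\theta_*:=N^{-1}b$.
\end{lemma}
\begin{proof}
The tails $u_i=\sum_{j\ge i}\alpha_j(\hat b_j-\hat N_j\theta_*)$ and $Q_i=\sum_{j\ge i}\alpha_j(\hat N_j-N)$ exist and tend to zero. Put $y_i=\theta_i-\theta_*+u_i$ and $z_i=(I-Q_i)y_i$. Then $y_{i+1}=y_i-\alpha_i\hat N_i(y_i-u_i)$. Using $Q_{i+1}=Q_i-\alpha_i(\hat N_i-N)$, we obtain
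\[
z_{i+1}=z_i-\alpha_i(N-Q_{i+1}\hat N_i)y_i+\alpha_i(I-Q_{i+1})\hat N_iu_i .
\]
For large $i$ we have $y_i=(I-Q_i)^{-1}z_i$, and the matrices $(N-Q_{i+1}\hat N_i)(I-Q_i)^{-1}$ tend to $N$. Since $-N$ is negative definite and $\alpha_i\to0$, there are $\mu>0$ and $\varepsilon_i\to0$ such that
\[
\|z_{i+1}\|_2\le(1-\mu\alpha_i)\|z_i\|_2+\alpha_i\varepsilon_i
\]
for all large $i$. As $\sum_i\alpha_i=\infty$, this gives $z_i\to0$, and hence $\theta_i\to\theta_*$.
\end{proof}

\begin{lemma}\label{lem:series}
Let $p\in(1,2]$ and $\omega=\gamma\rho_{\max}^{1-1/p}$, and suppose that $M<\infty$ or $\omega<1$. Let $Y=\sum_{k=0}^MF_k$, where $F_k$ is a measurable function of $(U,s_0,a_0,\dots,s_k)$ with $|F_k|\le c_1W_k$ for a constant $c_1$. Let $Y_i$ be the value of $Y$ on the data of update $i$. In either observation model, under its step-size conditions, $\sum_i\alpha_i(Y_i-\E Y)$ converges almost surely.
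\end{lemma}
\begin{proof}
Doob's maximal inequality and the von Bahr--Esseen inequality~\cite{vBE} show that martingale differences $\xi_j$ satisfy
\begin{equation}\label{eq:max}
\Big\|\sup_J\Big|\sum_{j\le J}\xi_j\Big|\Big\|_{L^p}\le c_p\Big(\sum_j\|\xi_j\|_{L^p}^p\Big)^{1/p},
\end{equation}
where $c_p$ depends only on $p$. Since $\rho_k^p\le\rho_{\max}^{p-1}\rho_k$, we have $\E_sW_k^p\le\omega^{pk}$ for every $s$. In the i.i.d.\ model the $Y_i$ are independent copies of $Y\in L^p$, and the claim follows from~\eqref{eq:max} and martingale convergence.

In the Markov model, index the states by their time in the observed trajectory. Let $F_{i,k}$ be the value of $F_k$ at update $i$, and put $g_k(s)=\E_sF_k$ and $\xi_{i,k}=F_{i,k}-g_k(s_i)$. Let $\mathcal F_i$ be generated by $s_0,a_0,\dots,s_i$ and $U_0,\dots,U_{i-1}$. Then $\xi_{i,k}$ has conditional mean zero given $\mathcal F_i$, is $\mathcal F_{i+k+1}$-measurable, and has $L^p$ norm at most $2c_1\omega^k$. For fixed $k$, the variables $\xi_{i,k}$ are thus martingale differences along each residue class of $i$ modulo $k+1$.

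Let $g=\sum_kg_k$, so that $d^\top g=\E Y$. Applying~\eqref{eq:max} to each class and summing over classes and over $k$ gives
\[
\Big\|\sup_{J\ge I}\Big|\sum_{i=I}^J\alpha_i(Y_i-g(s_i))\Big|\Big\|_{L^p}
\le2c_1c_p\Big(\sum_{k=0}^M(k+1)\omega^k\Big)\Big(\sum_{i\ge I}\alpha_i^p\Big)^{1/p}.
\]
The right side tends to zero as $I\to\infty$. The oscillation of the partial sums after time $I$ is nonincreasing in $I$, so it tends to zero almost surely. Hence $\sum_i\alpha_i(Y_i-g(s_i))$ converges almost surely.

By irreducibility, the Poisson equation $h-P^\beta h=g-(d^\top g)\one$ has a solution $h$. Then
\[
g(s_i)-d^\top g=\big(h(s_{i+1})-(P^\beta h)(s_i)\big)+\big(h(s_i)-h(s_{i+1})\big).
\]
The first term is a bounded martingale difference, and its $\alpha_i$-weighted series converges almost surely because $\sum_i\alpha_i^2<\infty$. The weighted series of the second term converges by summation by parts, because $\alpha_i\to0$ and $\sum_i|\alpha_{i+1}-\alpha_i|<\infty$.
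\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Algorithm~\ref{alg} has the form of Lemma~\ref{lem:sa}, where $\hat N_i$ and $\hat b_i$ are the values at update $i$ of
\begin{align*}
\hat N&=\phi(s_0)\phi(s_0)^\top-\sum_{k=1}^M\one\{\sigma=k\}W_k\,\phi(s_0)\phi(s_k)^\top,\\
\hat b&=\sum_{k=1}^M\one\{\sigma\ge k\}\gamma^{-1}W_kr_k\,\phi(s_0).
\end{align*}
Their stationary means are $N_\sigma$ and $b_\sigma$. Each entry of $\hat N$ and $\hat b$ satisfies the hypotheses of Lemma~\ref{lem:series}, because $\omega<1$ in the first item and $M<\infty$ in the second. The matrices $\hat N_i$ are bounded, since $W_\sigma\le(\gamma\rho_{\max})^n$ for $M=\infty$ by Theorem~\ref{thm:horizon}, and $W_\sigma\le\rho_{\max}^M$ for $M<\infty$. By Theorem~\ref{thm:det}, $-N_\sigma$ is negative definite. Lemma~\ref{lem:sa} now applies on almost every sample path, and gives convergence in the first two items.

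The inequality $\gamma^p\rho_{\max}^{p-1}<1$ holds for all $p>1$ close enough to one, and $\alpha_i=a/(i+1)$ satisfies~\eqref{eq:steps} for every $p>1$. This proves the last sentence of the first item. The bound on the mean horizon follows from $\sigma\le\tau_n$ and Theorem~\ref{thm:horizon}.

For the third item, the update~\eqref{eq:LL} corresponds to
\[
\hat N=\gamma^{-n}W_n\,\phi(s_0)(\phi(s_0)-\gamma^n\phi(s_n))^\top,\qquad
\hat b=\gamma^{-n}W_n\sum_{k=0}^{n-1}\gamma^kr_{k+1}\,\phi(s_0).
\]
These are bounded and have means $N_n$ and $b_n$. Lemma~\ref{lem:series} applies with $M=n$ and $p=2$. By Theorem~\ref{thm:fixed}, $-N_n$ is negative definite, and Lemma~\ref{lem:sa} completes the proof.
\end{proof}

\section{Example for Theorem~\ref{thm:lower}}\label{app:lower}

Put
\[
\varepsilon=\frac1{\ln H},\qquad q=e^\varepsilon,\qquad
L=\Big\lfloor\frac{\ln H-2\ln\ln H}{\varepsilon}\Big\rfloor,\qquad B=Hq^{-L}\ge\varepsilon^{-2}.
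\]
The states are $0,\dots,L$, and all rewards are zero. The action \emph{advance} moves state $j$ to $\min\{j+1,L\}$, and the action \emph{reset} moves it to $0$. The target policy always advances. The behavior policy advances with probability $1/q$ at $j<L$ and with probability $\gamma$ at $L$. The feature is $\phi(j)=q^{j/2}$. Assumption~\ref{as:main} holds, and the balance equations give
\[
d(j)=\frac{q^{-j}}Z\quad(j<L),\qquad d(L)=\frac BZ,\qquad Z=B+\sum_{j<L}q^{-j}\le B+\frac2\varepsilon ,
\]
where the inequality holds for $\varepsilon\le1$. In particular, $B/Z\ge1/(1+2\varepsilon)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\nu=1/2$ for the first item and $\nu=1$ for the second. Let $x(j)=q^{\nu j}$, $y(j)=q^{(1-\nu)j}$ and $\lambda=\gamma q^\nu$. For large $H$ we have $\lambda>1$. In the first item $x=y=\Phi$, and in the second $y$ is the all-ones vector. In either case the hypothesis implies
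\begin{equation}\label{eq:test}
\langle y,K_\sigma x-x\rangle_D\le0 .
\end{equation}

Fix the initial state $j$ and the value of $U$, and let $\ell=L-j$. Let $t\in\{1,2,\dots,\infty\}$ be the time at which the rule stops along the path that always advances. Any reset makes the importance weight zero, and the probability of $t$ advances multiplied by $W_t$ is $\gamma^t$. Therefore
\[
v_j:=y(j)\,\E_j[W_\sigma x(s_\sigma)\mid U]=y(j)\,\gamma^t\,x(\min\{j+t,L\})=q^j\lambda^{\min\{t,\ell\}}\gamma^{(t-\ell)^+}.
\]
For $\ell\le k<t$, the behavior policy advances $k$ times in a row with probability $q^{-\ell}\gamma^{k-\ell}$, and on this event $\sigma>k$. Summing over these $k$,
\[
m_j:=\E_j[\sigma\mid U]\ge q^{-\ell}H\big(1-\gamma^{(t-\ell)^+}\big)=Bq^j\big(1-\gamma^{(t-\ell)^+}\big).
\]
Thus $q^j\gamma^{(t-\ell)^+}\ge q^j-m_j/B$. Since $\min\{t,\ell\}\ge1$ for $j<L$, and $\lambda>1$, we get
\[
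v_j-q^j\ge(\lambda-1)q^j-\frac{\lambda m_j}B\quad(j<L),\qquad v_L-q^L\ge-\frac{\lambda m_L}B .
\]
Average over $U$ and over $j\sim d$. Using $x(j)y(j)=q^j$, and $d(j)q^j=1/Z$ for $j<L$, we find
\[
\langle y,K_\sigma x-x\rangle_D\ge\frac{(\lambda-1)L}Z-\frac{\lambda\,\E\sigma}B .
\]
Together with~\eqref{eq:test}, this gives $\E\sigma\ge(1-1/\lambda)\,L\,B/Z$.

Finally, $\ln(1/\gamma)=O(1/H)=O(\varepsilon^2)$, so $1-1/\lambda=\nu\varepsilon(1-O(\varepsilon))$. Since $\varepsilon\ln H=1$,
\[
\E\sigma\ge\nu\,(1-O(\varepsilon))(\ln H-2\ln\ln H-\varepsilon)\ge\nu(\ln H-2\ln\ln H)-O(1),
\]
with absolute implied constants. This proves both items.
\end{proof}

\end{document}
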